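# Source Separation from Sums of Cross-Cumulants: Criteria of Linear Size and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many conditions on the outputs of a linear network are needed to guarantee that it has separated $N$ independent sources. The criterion of Nadal and Parga requires whitening and the vanishing of $N(N-1)$ cross-cumulants of some order $k\ge 3$, and for even $k$ it has unwanted solutions. We give criteria for every $k\ge3$ that use only order $N$ equations, each linear in the cumulants, and do not require whitening. When no source has a null $k$-cumulant, $N$ equations suffice for odd $k\ge5$, and $N+1$ for even $k$. When one null cumulant is allowed, $N+3$ equations suffice for odd $k\geq5$, and $2N+3$ for every $k$. For $N\geq 4$ the first three numbers are the least possible. For white outputs and odd $k$, the $N(N-1)$ conditions of Nadal and Parga can be replaced by $N$ of their sums, however many cumulants are null. For even $k$ the same guarantee takes $N^2/2+O(N)$ equations, for a topological reason.

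## Introduction

In blind source separation (**BSS**) one observes a linear mixture of independent signals and looks for a filter that recovers them. In the language of sensory coding, one looks for the couplings of a network whose output is a factorial code. Adaptive algorithms may stop at wrong solutions. It is therefore useful to have a short list of statistics of the output whose vanishing proves that separation has been reached.

Comon [4] showed that it is enough to whiten the output and to cancel all cross-cumulants of one order $k\ge3$, provided that at most one source has a null cumulant of that order. Nadal and Parga [11, Theorem 1] reduced the list to

$$
\langle h_ih_j\rangle_c=\delta_{ij},\qquad \langle h_i\,h_j^{k-1}\rangle_c=0\quad(i\ne j),\tag{1}
$$

where $h_1,\dots,h_N$ are the outputs. They also treated the case of several null cumulants. Apart from the normalizations, (1) consists of $3N(N-1)/2$ equations. Zhu, Cao and Ding [15] also studied reduced sets of cross-cumulants.

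The subject has recently been taken up in statistics. Mesters and Zwiernik [7] studied general patterns of zeros in a cumulant tensor. Ribot, Seigal and Zwiernik [12, 13] proved that the pattern (1) identifies the mixture generically, even for suitably dependent sources. They also showed that for even $k$ it fails when two sources have equal cumulants. Jiang [6] dispensed with whitening by using the diagonality of a whole cumulant tensor. Sheehan and Davies [14] recovered the mixture from order $N^2$ random linear combinations of cumulants.

All these approaches use at least order $N^2$ equations. This looks unavoidable, since the filter has $N^2$ entries, and a counting argument to this effect is given in [11]. We show that order $N$ equations are enough, with no assumption that the source cumulants are generic, distinct or of known sign. For instance, for 100 sources with non zero kurtosis, 101 equations characterize separation, whereas the 14850 equations in (1) do not.

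Section 1 fixes the notation. Section 2 gives the new criteria and compares them with earlier ones. Section 3 proves lower bounds on the number of equations. Section 4 considers the evaluation of the conditions and what follows when they hold only approximately. The proof of the main theorem and a topological lemma are in the Appendices.

## 1 Linear mixtures and their cumulants

### 1.1 The setting

The input is $\mathbf S=\mathbf M\boldsymbol\sigma$, where $\mathbf M$ is an unknown invertible $N\times N$ matrix and $N\ge2$. The sources $\sigma_a$ are independent and centered, with finite moments of order $k\geq3$. We absorb their scales into $\mathbf M$, so that they have unit variance, and put $\zeta_a=\langle\sigma_a^k\rangle_c$. A source is *active* if $\zeta_a\ne0$, and *null* otherwise.

The output of the filter $\mathbf J$ is

$$
\mathbf h=\mathbf J\mathbf S=\mathbf X\boldsymbol\sigma,\qquad \mathbf X=\mathbf J\mathbf M .
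$$

We assume throughout that $\mathbf J$ is invertible, which can be checked on the filter without any data. Let $x_a\in\mathbb R^N$ be the $a$th column of $\mathbf X$. It describes how source $a$ is spread over the outputs. The output is *white* if its covariance is the identity, that is, if $\mathbf X$ is orthogonal.

Call a vector *axial* if it has exactly one non zero coordinate. We say that $\mathbf J$ **separates** if the outputs are uncorrelated and $x_a$ is axial for every active source $a$.

This is the conclusion of Theorem 1 of [11]. Indeed, once the outputs are rescaled to unit variance, $\mathbf X$ is orthogonal. Each active source then appears alone on one output, and the other outputs are an orthogonal mixture of the null sources. If at most one source is null, $\mathbf J$ equals $\mathbf M^{-1}$ up to a permutation and a rescaling of its rows.

### 1.2 Reducing the conditions to one source at a time

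For a homogeneous polynomial $P$, let $\langle P(\mathbf h)\rangle_c$ be obtained by replacing each monomial with the joint cumulant of its linear factors. Thus $\langle h_ih_jh_l^2\rangle_c$ is a cumulant of order four. For $Q$ of degree 2 and $P$ of degree $k$, multilinearity gives

$$
\langle Q(\mathbf h)\rangle_c=\sum_aQ(x_a),\qquad \langle P(\mathbf h)\rangle_c=\sum_a\zeta_aP(x_a).\tag{2}
$$

A *cross-cumulant* is a joint cumulant whose indices are not all equal. By (2), a separating filter cancels every cross-cumulant of order 2 or $k$.

As in [11], we use cumulants that are linear in one of the outputs. Here the remaining factor will be the same for all outputs.

**Lemma 1** *Let $f$ be homogeneous of degree $k-1$. Then $\langle h_if(\mathbf h)\rangle_c=0$ for $i=1,\dots,N$ if and only if $f(x_a)=0$ for every active source $a$.*

Indeed, by (2) the vector of these $N$ cumulants is $\sum_a\zeta_af(x_a)\,x_a$, and the $x_a$ are linearly independent.

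We shall also need a measure of crosstalk. Let $n$ be the even one of the two numbers $k-1$ and $k-2$. For $x\in\mathbb R^N\setminus\{0\}$, with coordinates $x_j$, put

$$
p(x)=\sum_jx_j^n,\qquad y_j(x)=\frac{x_j^n}{p(x)},\qquad \chi(x)=1-\sum_jy_j(x)^2 .\tag{3}
$$

The $y_j$ form a probability vector. Hence $\chi(x)\ge0$, with equality exactly when $x$ is axial. Throughout, the index $a$ labels sources and the indices $i,j,l$ label outputs. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1=(1,\dots,1)$.

## 2 Criteria based on sums of cross-cumulants

### 2.1 Conditions that do not require whitening

Fix any distinct real numbers $t_1,\dots,t_N$, for instance $t_j=j$. The symbol $\sum_{j\ne l}$ denotes a sum over all ordered pairs of distinct indices.

**Theorem 1** *Let $k\ge3$, and suppose that at most $r$ sources are null, where $0\le r\le N-1$. An invertible filter $\mathbf J$ separates if and only if*

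$$
\sum_{j\ne l}t_j^\alpha t_l^\beta\,\langle h_jh_l\rangle_c=0\qquad(0\le\alpha\le\beta\le r)\tag{4}
$$

*and, for every $i=1,\dots,N$:*

- *(i) if $k$ is odd and $k\ge5$,*
$$
\sum_{j\ne l}\langle h_i\,h_j^2\,h_l^{k-3}\rangle_c=0;\tag{5}
$$
- *(ii) if $k$ is even,*
$$
\sum_{j\ne l}t_j^\alpha\,\langle h_i\,h_j\,h_l^{k-2}\rangle_c=0\qquad(0\le\alpha\le r);\tag{6}
$$
- *(iii) if $k=3$,*
$$
\sum_{j\ne l}t_j^\alpha t_l^\beta\,\langle h_i\,h_j\,h_l\rangle_c=0\qquad(0\le\alpha\le\beta\le1).\tag{7}
$$

*If $k$ is odd and $r=0$, condition (4) may be omitted.*

There are $(r+1)(r+2)/2$ equations of order two. The number of equations of order $k$ is $N$ in case (i), $(r+1)N$ in case (ii), and $3N$ in case (iii). The most common case is that of sources with non zero kurtosis, where the whole criterion reads

$$
\sum_{j\ne l}\langle h_jh_l\rangle_c=0,\qquad \sum_{j\ne l}\langle h_ih_jh_l^2\rangle_c=0\quad(i=1,\dots,N).\tag{8}
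$$

The complete proof is in Appendix A, but its mechanism can be seen on (8). By Lemma 1, every column $x$ of $\mathbf X$ satisfies $\sum_jx_j=\sum_jx_jy_j(x)$. The Cauchy–Schwarz inequality gives $(\sum_jx_j)^2\le(1-\chi(x))|x|^2$. So each source contributes at most $-\chi(x)|x|^2$ to the sum of the cross-correlations. These contributions cannot compensate one another, and the first equation forces $\chi(x_a)=0$ for every $a$. When null sources are present, the weights $t_j^\alpha$ allow us to form a combination of the outputs that contains none of them.

We add two remarks.

1. For $k=3$ and $r=1$, the $N$ equations (7) with $\alpha=\beta=1$ may be dropped (see Appendix A). Hence, under the usual hypothesis of at most one null source, $2N+3$ equations are enough for every $k\ge3$.

2. For odd $k$ and $r=0$, no second order statistic is used. The criterion therefore still characterizes the inverse of $\mathbf M$ when independent Gaussian noise of unknown covariance is added to the input.

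### 2.2 Conditions for white outputs

When the output is known to be white, no bound on the number of null sources is needed.

**Theorem 2** *Let $k\ge3$ and let the output be white. Then $\mathbf J$ separates if and only if:*

- *(i) for odd $k$,*
$$
\sum_{j:\,j\ne i}\langle h_i\,h_j^{k-1}\rangle_c=0\qquad(i=1,\dots,N);\tag{9}
$$
- *(ii) for even $k$,*
$$
\sum_l\langle h_i\,h_j\,h_l^{k-2}\rangle_c=\delta_{ij}\langle h_i^k\rangle_c\qquad(1\le i\le j\le N).\tag{10}
$$

For odd $k$, both parts of the theorem of Nadal and Parga thus follow from $N$ sums of their $N(N-1)$ cumulants.

*Proof.* Both conditions set sums of cross-cumulants to zero, so they are necessary. For the converse, put $u_a=\zeta_ap(x_a)$ and

$$
\Delta_i=\langle h_i^k\rangle_c=\sum_aX_{ia}^{k-n}\,y_i(x_a)\,u_a .
$$

Since $\mathbf X$ is orthogonal, $\sum_aX_{ia}^{2(k-n)}\le1$. The Cauchy–Schwarz inequality gives $\Delta_i^2\le\sum_ay_i(x_a)^2u_a^2$. Summing over $i$, we obtain

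$$
\sum_au_a^2\,\chi(x_a)\le|u|^2-|\Delta|^2 .\tag{11}
$$

Condition (9) says that $\mathbf Xu=\Delta$. Condition (10) says that $\mathbf X\,\mathrm{diag}(u)\,\mathbf X^T=\mathrm{diag}(\Delta)$. In both cases $|u|=|\Delta|$, so (11) gives $\chi(x_a)=0$ for every active source. ∎

### 2.3 Relation to earlier criteria

The preprint version of [11] states that (1) is sufficient for all $k\ge3$, but even orders have to be excluded. Take two sources with $\zeta_1=\zeta_2\ne0$, and outputs $(\sigma_1\pm\sigma_2)/\sqrt2$. For even $k$ these outputs satisfy (1), although they are fully mixed (see also [13]). Theorem 1 has no such exception.

The use of sums is essential. Suppose that $\mathbf X$ is the identity outside the $2\times2$ block with indices $i,j$. Then every cross-cumulant that involves a third index vanishes. A criterion that cancels individual cross-cumulants must therefore contain one for each pair of outputs. No criterion of the kind considered in [7, 11, 13, 15] can have fewer than $N(N-1)/2$ equations.

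Summing a cumulant over a repeated index is an idea of Cardoso [3]. For $k=4$, the equations (10) with $i<j$ are his criterion, which is also Theorem 2 of [11] and requires distinct kurtoses. The $N$ diagonal equations remove this requirement. For $k=3$, condition (9) says that the skewness vector $\langle|\mathbf h|^2\mathbf h\rangle$ of Móri, Rohatgi and Székely [9] equals the vector of marginal skewnesses. Inequality (11) is a weighted relative of the inequality behind Comon's contrast [4].

Any list of real equations can of course be written as a single sum of squares, but this does not reduce the number of statistics to be measured. That is why we count equations that are linear in the cumulants. Their coefficients are fixed in advance, and the criterion has to work for all filters at once, including a filter trained to satisfy it.

## 3 How many conditions are needed

A *linear criterion* consists of $m_2$ linear combinations of second order cross-cumulants and $m_k$ linear combinations of cross-cumulants of order $k$, all set to zero. It is *valid for $r$* if it implies separation for every invertible filter and all sources of which at most $r$ are null. It is *valid for $r$ after whitening* if this holds whenever the output is white. The first property implies the second.

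**Theorem 3** *Let $N\ge4$, $k\ge3$ and $0\le r\le N-1$. A linear criterion that is valid for $r$ after whitening satisfies:*

- *(i) $m_k\ge N$;*
- *(ii) $m_k\ge r(r+1)/2$, if $k$ is even.*

*A linear criterion that is valid for $r$ also satisfies:*

- *(iii) $m_2\ge(r+1)(r+2)/2$, if $1\le r\le N-3$;*
- *(iv) $m_k\ge N(N-1)/2$, if $k$ is even and $m_2=0$.*

Since $N(N-1)/2>N$, parts (i) and (iv) give $m_2+m_k\ge N+1$ for even $k$. The resulting numbers of equations are as follows. In the last three lines, whitening is assumed and is not counted.

| Output | Order | Null sources | Sufficient | Necessary |
|---|---|---|---|---|
| any | odd $k\ge5$ | $r=0$ | $N$ | $N$ |
| any | even $k$ | $r=0$ | $N+1$ | $N+1$ |
| any | odd $k\ge5$ | $1\le r\le N-3$ | $N+\binom{r+2}2$ | $N+\binom{r+2}2$ |
| any | $k=3$ or even $k$ | $r=1$ | $2N+3$ | $N+3$ |
| white | odd $k$ | any $r$ | $N$ | $N$ |
| white | even $k$ | $r=0$ | $N$ | $N$ |
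| white | even $k$ | $r=N-1$ | $N(N+1)/2$ | $N(N-1)/2$ |

The rest of this section proves Theorem 3. By (2), the criterion has the form

$$
\mathrm{Tr}\,(Q_\mu\mathbf X\mathbf X^T)=0\quad(\mu=1,\dots,m_2),\qquad \sum_a\zeta_aP(x_a)=0 .\tag{12}
$$

Here the $Q_\mu$ are symmetric matrices with zero diagonal. The polynomial map $P:\mathbb R^N\to\mathbb R^{m_k}$ is homogeneous of degree $k$ and vanishes on axial vectors. The first equations hold automatically when $\mathbf X$ is orthogonal.

In building counterexamples we may choose $\zeta\in\mathbb R^N$ freely. Indeed, (12) is unchanged when $\zeta$ is rescaled, and every sufficiently small $\varepsilon$ is the $k$-cumulant of a centered variable of unit variance. To obtain such a variable, add $\varepsilon\psi$ to the standard Gaussian density, where $\psi$ is the Legendre polynomial of degree $k$ restricted to $[-1,1]$ and normalized by $\int s^k\psi(s)\,ds=1$. The moments of order less than $k$ are unchanged.

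### 3.1 Conditions of order $k$

To prove (i), suppose that $m_k<N$. For $A\subset\{1,\dots,N\}$, let $D_A(\mathbf X)$ be the Gram determinant of the vectors $P(x_a)$, $a\in A$, with $D_\emptyset=1$. It is an analytic function on the connected manifold $SO(N)$.

One can permute the columns of $\mathbf X$ within $SO(N)$ by changing the sign of one column if necessary. Such a sign does not affect Gram determinants. So whether $D_A$ vanishes identically depends only on $|A|$. Let $\rho$ be the largest size for which it does not. Then $\rho\le m_k<N$.

By analyticity there is an $\mathbf X\in SO(N)$ with no zero entry such that $D_A(\mathbf X)\ne0$ whenever $|A|=\rho$. Any $\rho+1$ of the vectors $P(x_a)$ are then dependent, and all the coefficients of their relation are non zero. The space of solutions $\zeta$ of (12) is thus contained in no coordinate hyperplane, so it contains a vector with no zero coordinate. For this $\zeta$, all sources are active, the output is white and the criterion holds. Yet no column is axial. This proves (i).

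### 3.2 An obstruction at even orders

For even $k$ we have $P(-x)=P(x)$, and the following lemma applies. It is proved in Appendix B.

**Lemma 2** *Let $V$ be a Euclidean space of dimension $d\geq1$, and let $P$ be a continuous even map from its unit sphere to $\mathbb R^m$. If $m<d(d+1)/2$, some orthonormal basis of $V$ has linearly dependent images under $P$.*

We use it in the hyperplane $\mathbf 1^\perp$, which contains no axial vector. Call an orthonormal family in $\mathbf 1^\perp$ *balanced* if $\sum_a\zeta_aP(x_a)=0$ for some coefficients $\zeta_a$ that are all non zero. The empty family is balanced.

To prove (ii), suppose that $m_k<r(r+1)/2$, so that $r\geq1$. Take a balanced family of maximal size, and let $W$ be its orthogonal complement in $\mathbf 1^\perp$. If $\dim W\ge r$, Lemma 2 gives a non empty balanced family in $W$, which could be added to the first one. Hence $\dim W\le r-1$, and the family has at least $N-r\ge1$ members. Complete it to an orthogonal matrix $\mathbf X$, and let the added sources be null. There are at most $r$ of them. The criterion holds and the filter does not separate.

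To prove (iv), suppose that $m_2=0$ and $m_k<N(N-1)/2$. Lemma 2, with $d=N-1$, gives a non empty balanced family. Complete it to a basis of $\mathbb R^N$ with axial vectors, and give the added sources any non zero cumulants. Again the criterion holds without separation.

We note that the factor $r+1$ in (6) cannot be lowered among criteria of the same shape. Let $k$ be even and $r\le N-2$. Suppose that the conditions of order $k$ are $\langle h_if_\mu(\mathbf h)\rangle_c=0$, for all $i$ and for $\mu=1,\dots,b$, with $b\le r$. The $f_\mu$ are odd, so by the Borsuk–Ulam theorem they have a common zero of unit length in every subspace of dimension greater than $b$. We can therefore choose $N-b$ orthonormal common zeros in succession, the first one in $\mathbf 1^\perp$. Taking these as the active columns of an orthogonal $\mathbf X$ gives an unwanted solution with $b$ null sources.

### 3.3 Conditions of order two

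For (iii) we use a theorem of Barvinok [1]: *let $r\ge1$ and $d\ge r+2$; if the set of positive semidefinite $d\times d$ matrices satisfying at most $(r+1)(r+2)/2$ affine equations is non empty and bounded, then it contains a matrix of rank at most $r$.*

Suppose that $m_2<(r+1)(r+2)/2$. Then $m_2<N(N-1)/2$, so there is a non zero symmetric matrix $B$ with zero diagonal such that $\mathrm{Tr}(Q_\mu B)=0$ for all $\mu$. Among the positive semidefinite matrices with off-diagonal part $B$, let $G_0$ have minimal trace.

No coordinate vector $e_i$ lies in the range of $G_0$, since otherwise a small multiple of $e_ie_i^T$ could be subtracted. The kernel of $G_0$ is therefore contained in no coordinate hyperplane, and it contains a vector $v$ with no zero coordinate.

Consider the positive semidefinite matrices $G$ such that

$$
Gv=0,\qquad \mathrm{Tr}\,G=1,\qquad \mathrm{Tr}(Q_\mu G)=0\quad(\mu=1,\dots,m_2).
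$$

They form a bounded set, which contains $G_0/\mathrm{Tr}\,G_0$. Viewed as matrices on $v^\perp$, a space of dimension $N-1\ge r+2$, they are subject to $m_2+1$ affine equations. By Barvinok's theorem one of them has the form $G=\sum_{a\le\rho}x_ax_a^T$, with independent $x_a$ and $\rho\le r$. It is not diagonal, because $G\ne0$ and $Gv=0$.

Take these $x_a$ as the columns of null sources, and complete them to a basis with axial columns of active sources. Then $\mathbf X\mathbf X^T-G$ is diagonal, so (12) holds. But the outputs are correlated. This completes the proof of Theorem 3. ∎

## 4 Using the conditions as a test

### 4.1 A single signal shared by all cells

Let $R_0$ and $R_i$ be the left-hand sides in (8). Put $H=\sum_jh_j$, $v_l=\langle h_l^2\rangle$ and $w_l=\langle h_l(H-h_l)\rangle$. Expanding the cumulants in moments gives

$$
R_0=\sum_lw_l,\qquad R_i=\langle h_i\,\Phi\rangle,\qquad \Phi=\sum_l\Big[(H-h_l)(h_l^2-v_l)-2w_lh_l\Big].
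$$

The fourth order conditions thus ask each cell to be uncorrelated with one scalar signal $\Phi$. Once the outputs are available, the test needs $3N$ averages, taken in two passes, and $O(N)$ operations per observation. No pairwise statistic is stored.

### 4.2 Approximate solutions

For $k=3$ and $k=4$, the number $y_j(x_a)$ is the fraction of the power of source $a$ that reaches output $j$. Since $\chi\ge1-\max_jy_j$, the crosstalk $\chi(x_a)$ bounds the fraction that misses the dominant output.

**Theorem 4**

- *(i) Let $k$ be odd and the output white. Let $E$ be the vector of left-hand sides in (9), and let $u_a=\zeta_ap(x_a)$. Then*
$$
\sum_au_a^2\,\chi(x_a)\le2\,|u|\,|E| .
$$
- *(ii) Let $k=4$ and $|\zeta_a|\ge\zeta_*>0$ for all $a$. Let $s^2$, with $s>0$, be the least eigenvalue of the output covariance, and let $R=(R_1,\dots,R_N)$. Then*
$$
\sum_a|x_a|^2\chi(x_a)\le-R_0+\frac{2\,\langle H^2\rangle^{1/2}\,|R|}{\zeta_*\,s^3}.
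$$

*Proof.* For (i), we have $\Delta=\mathbf Xu-E$. So the right-hand side of (11) is at most $2|u||E|$.

For (ii), put $\ell_a=\mathbf 1\cdot x_a$ and $g_a=\ell_a-y(x_a)\cdot x_a$. By (2),

$$
R=\sum_a\zeta_a|x_a|^2g_a\,x_a,\qquad |\ell|^2=\langle H^2\rangle=R_0+\sum_a|x_a|^2 .
$$

The least singular value of $\mathbf X$ is $s$, and $|x_a|\ge s$. Hence $|g|\le|R|/(\zeta_*s^3)$. The Cauchy–Schwarz inequality gives $(\ell_a-g_a)^2\le(1-\chi(x_a))|x_a|^2$. Therefore

$$
\sum_a|x_a|^2\chi(x_a)\le|\ell|^2-R_0-|\ell-g|^2\le-R_0+2|\ell||g| .\qquad∎
$$

For a white output, (ii) bounds the mean crosstalk by $2/\zeta_*$ times the root mean square of the $R_i$. The constant does not depend on $N$.

These bounds control the leaked power linearly, and hence the leaked amplitude only through a square root. This is the price of a short criterion. With fewer than $N(N-1)$ equations, the differential of the criterion at the identity matrix $\mathbf I$ annihilates some non zero matrix $A$ with zero diagonal. The residuals at $\mathbf X=\mathbf I+\varepsilon A$ are then $O(\varepsilon^2)$. Counting equations against unknowns, as in [11], is thus appropriate if one wants the solutions to be non degenerate, but not if one only wants to exclude all other real solutions.

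## 5 Conclusion

We have shown that separation of $N$ sources can be certified by order $N$ linear equations on cross-cumulants, at any order $k\ge3$ and without whitening, when the number of null sources is bounded. The counts $N$ for odd $k\ge5$, and $N+1$ for even $k$, are exact when all sources are active. For odd $k\geq5$ the additional cost of allowing $r\le N-3$ null sources is also exact. When the output is white and the number of null sources is unrestricted, the required number of equations is linear in $N$ at odd orders and quadratic at even orders.

We have not found the exact minimum for $k=3$ without whitening, nor for even $k$ with null sources. With one null source, our bounds in these cases differ by less than a factor of two. Finally, the criteria are tests for a proposed solution. We make no claim that gradient descent on their squared residuals is free of local minima.

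## Appendix A: proof of theorem 1

All the conditions are linear combinations of cross-cumulants, so they hold when $\mathbf J$ separates. We now assume that they hold.

Let $\mathcal C$ be the space of vectors $c=(\pi(t_1),\dots,\pi(t_N))$, where $\pi$ is a polynomial of degree at most $r$. Since the $t_j$ are distinct and $r\le N-1$, it has the usual interpolation properties:

- its dimension is $r+1$;
- a non zero element has at most $r$ zero coordinates;
- any $r+1$ coordinates of an element can be prescribed.

For $c,x\in\mathbb R^N$ define

$$
F_c(x)=\sum_jc_j^2x_j^2-(c\cdot x)^2=-\sum_{j\ne l}c_jc_lx_jx_l .
$$

This is a quadratic form in $c$, and it vanishes when $x$ is axial. The left-hand side of (4) is symmetric in $\alpha$ and $\beta$. By (2), condition (4) is therefore equivalent to

$$
\sum_aF_c(x_a)=0\qquad\text{for all }c\in\mathcal C.\tag{13}
$$

**The active sources.** Using only the conditions of order $k$, we show that the column $x$ of any active source has the following property.

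$(*)$ *One has $F_c(x)\ge0$ for all $c\in\mathcal C$. If equality holds for all $c\in\mathcal C$, then $x$ is axial.*

Axial vectors clearly have this property.

In case (i), Lemma 1 gives $\sum_{j\ne l}x_j^2x_l^{k-3}=0$. The exponent $k-3$ is even and positive, so every term vanishes and $x$ is axial.

In case (iii), Lemma 1 gives $F_c(x)=0$ for all $c$ of the form $c_j=\lambda+\mu t_j$. Choose $(\lambda,\mu)\ne(0,0)$ such that $c\cdot x=0$. Then $\sum_jc_j^2x_j^2=0$. At most one $c_j$ is zero, so $x$ is axial.

In these two cases, if $r=0$, all the columns are axial and $\mathbf X\mathbf X^T$ is diagonal. This proves the last assertion of the theorem.

In case (ii), we have $n=k-2$ in (3). For every $c\in\mathcal C$, Lemma 1 gives

$$
0=\sum_{j\ne l}c_jx_jx_l^{k-2}=p(x)\Big(c\cdot x-\sum_jc_jx_j\,y_j(x)\Big).
$$

By the Cauchy–Schwarz inequality, $(c\cdot x)^2\le(1-\chi(x))\sum_jc_j^2x_j^2$. Hence

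$$
F_c(x)\ge\chi(x)\sum_jc_j^2x_j^2\ge0 .
$$

If $F_c(x)=0$ for $c=\mathbf 1$, then $\chi(x)=0$ and $x$ is axial. So $(*)$ holds in all three cases.

**The null sources.** Let $G$ be the sum of $x_ax_a^T$ over the null sources. It is positive semidefinite, of rank at most $r$. From (13) and $(*)$ we get

$$
c^TGc-\sum_jc_j^2G_{jj}=\sum_{a\text{ active}}F_c(x_a)\ge0\qquad\text{for all }c\in\mathcal C.\tag{14}
$$

Let $T=\{j:G_{jj}>0\}$. The rows and columns of $G$ with index outside $T$ are zero. Since $\dim\mathcal C>\operatorname{rank}G$, there is a non zero $c\in\mathcal C$ with $Gc=0$. By (14), this vector vanishes on $T$. Hence $|T|\le r$.

It follows that every vector indexed by $T$ is the restriction of an element of $\mathcal C$. Inequality (14) then says that the off-diagonal part of $G$ is a positive semidefinite matrix. Its trace is zero, so it vanishes, and $G$ is diagonal.

**End of the proof.** The left-hand side of (14) is now zero for every $c\in\mathcal C$. Each term on the right is non negative, so each is zero. By $(*)$, every active column is axial. The output covariance

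$$
\mathbf X\mathbf X^T=G+\sum_{a\text{ active}}x_ax_a^T
$$

is then diagonal, and $\mathbf J$ separates. ∎

**The variant for $k=3$, $r=1$.** It is enough to derive $(*)$ from the equations (7) with $(\alpha,\beta)=(0,0)$ and $(0,1)$. Let $x$ be an active column and $t=(t_1,\dots,t_N)$. By Lemma 1, these equations give

$$
F_{\lambda\mathbf 1+\mu t}(x)=\mu^2F_t(x)\qquad\text{for all }\lambda,\mu .
$$

Taking $\mu=0$ shows that $(\mathbf 1\cdot x)^2=|x|^2\ne0$. We can thus choose $c=\lambda\mathbf 1+t$ orthogonal to $x$, and then $F_t(x)=\sum_jc_j^2x_j^2\ge0$. At most one $c_j$ is zero, so equality forces $x$ to be axial. This is $(*)$.

## Appendix B: proof of lemma 2

We use standard properties of Stiefel–Whitney classes [8]. The count of the eigenbases of a symmetric matrix made below is a known device; see Musin [10], and also [2]. The use of inverse classes to obstruct linear independence comes from the theory of regular embeddings [5].

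The case $m<d$, which covers $d=1$, is trivial. Otherwise let $\mathcal B$ be the set of unordered orthonormal bases of $V$, each vector being taken up to sign. This is the quotient of $O(d)$ by the free action of the signed permutations. It is a closed connected manifold of dimension $q=d(d-1)/2$.

Over a point $\{\pm x_1,\dots,\pm x_d\}$ of $\mathcal B$, split the space of symmetric matrices into the span of the $x_ax_a^T$ and its orthogonal complement. This splits a trivial bundle as $\xi\oplus\eta$, where $\xi$ has rank $d$ and $\eta$ has rank $q$. In particular $w(\eta)=w(\xi)^{-1}$.

Let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ have distinct eigenvalues. Its projection on $\eta$ is a section, given in a basis $U\in O(d)$ by the off-diagonal part of $U^TAU$. This section vanishes at exactly one point of $\mathcal B$, the eigenbasis of $A$. Its differential there sends an antisymmetric matrix $\Omega$ to the matrix with entries $(\lambda_a-\lambda_b)\Omega_{ab}$, and this is an isomorphism. The top Stiefel–Whitney class counts the zeros of a transverse section modulo 2. Hence $w_q(\eta)\ne0$.

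Suppose that the vectors $P(x_a)$ were independent for every orthonormal basis. Since $P$ is even, the rule $x_ax_a^T\mapsto P(x_a)$ is well defined. It would embed $\xi$ in the trivial bundle of rank $m$, with a complement $\nu$ of rank $m-d<q$. But then $w(\nu)=w(\xi)^{-1}=w(\eta)$, so $w_q(\nu)\ne0$. This is impossible for a bundle of rank less than $q$. ∎
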